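# MAX SAT with a cardinality constraint of constant density: beyond the linear relaxation

Claude

*Autonomous unpublished manuscript*

We study MAX SAT on $n$ variables when at most $P$ of them may be true. Clauses have arbitrary lengths, signs and nonnegative weights. For $P\ge n/2$ we give a deterministic polynomial-time $4/5$-approximation algorithm. The best earlier guarantee we know of at $P=n/2$ is $0.7533$, and it requires clauses without negations. For every fixed $0<c\le 1/2$ and $P\ge cn$ we obtain a guarantee strictly above the linear programming ratio $\rho(c)\ge 1-(1-c)^{1/c}>1-e^{-1}$. For clauses without negations this holds for every fixed $0<c<1$.

## 1 Introduction

The input of cardinality constrained MAX SAT (CC-MAX SAT) consists of clauses $C_1,\dots,C_m$ over Boolean variables $x_1,\dots,x_n$, weights $w_j\ge0$ and an integer $P$. Among the assignments with at most $P$ true variables we seek one that satisfies clauses of the largest total weight, denoted by OPT. In the *exact version* the number of true variables must equal $P$. We call $P/n$ the *density*. Without negations the problem is Maximum Coverage.

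Sviridenko [12] gave a $(1-e^{-1})$-approximation algorithm for CC-MAX SAT, based on a linear relaxation. By a theorem of Feige [5], it is NP-hard to achieve a larger constant on all instances, so an improvement has to use some parameter of the instance.

One such parameter is clause length. For clauses of length two, semidefinite programming gives about $0.929$, which is optimal under the Unique Games Conjecture [11, 2], and about $0.94$ when $P=n/2$ [1].

For unbounded clause length, Filmus, Schwartz and Smal [7] used the density instead. Their work is the closest to ours. For Maximum Coverage with $P=cn$ they obtained the guarantee

$$\rho(c)=\max_{0\le\theta\le1}\ \inf_{k\ge1}\Big\{1-\Big(1-(1-\theta)c-\frac{\theta}{k}\Big)^k\Big\}\ \ge\ 1-(1-c)^{1/c}, \tag{1}$$

where $k$ ranges over the integers. For example, $\rho(1/2)=3/4$. For rational $c$ they showed that $\rho(c)$ is the integrality gap of the linear relaxation. They also showed that polynomially many value queries cannot beat $\rho(c)$ by a constant for general monotone submodular functions. They passed this barrier at one density, with the guarantee $0.7533-o(1)$ for Maximum Coverage at $c=1/2$. For $1/2<c<1$ they gave numerical evidence of an improvement, conditional on a conjecture.

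Without a cardinality constraint, the best proved guarantee for MAX SAT was for a long time $0.7968$ [3], and a recent preprint obtains $5/6$ [13]. It is NP-hard to exceed $7/8$ by a constant [9].

We give deterministic polynomial-time algorithms with the following guarantees, with no restriction on clause length.

* If $P\ge n/2$, the guarantee for CC-MAX SAT is $4/5$.
* If $P\ge cn$ for a fixed $0<c\le1/2$, the guarantee is $\rho(c)+\delta(c)$ for some $\delta(c)>0$. For Maximum Coverage this holds for every fixed $0<c<1$.

The first result improves the constant $0.7533$ and also allows negations. The second shows that the barrier of [7] can be passed at every constant density.

Several ingredients are known. We decorrelate a semidefinite solution by conditioning, following Barak, Raghavendra and Steurer [4] and Raghavendra and Tan [11]. The probability that a variable is true is an affine function of its relaxed value, as in [1, 7]. A Gaussian projection followed by independent rounding is the RPR$^2$ method of Feige and Langberg [6].

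Our rounding adds to each probability a bounded symmetric perturbation whose covariances are nearly proportional to those of the relaxation. Short clauses gain from the negative covariances. For longer clauses, the arithmetic-geometric mean inequality, used as in Goemans and Williamson [8], reduces the analysis to the variance of the number of true literals. One quadratic inequality controls this variance for all lengths.

## 2 Semidefinite relaxation and approximation algorithm

We discard empty and tautological clauses and merge repeated literals. Let $W=\sum_jw_j>0$. Throughout, $c\in(0,1)$ is fixed and $P\ge cn$. We assume $c\le1/2$ unless the instance has no negations. In the exact version we assume $cn\le P\le(1-c)n$. Put $\beta=c$ in the ordinary version and $\beta=P/n$ in the exact version.

Instances of bounded size are solved by enumeration, so $n$ may be taken larger than any given constant. Then

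$$\mathrm{OPT}\ge cW/4. \tag{2}$$

Indeed, choose a uniformly random set of $\lfloor\min(c,1/2)n\rfloor$ true variables, or of $P$ true variables in the exact version. Each literal is true with probability at least $c/4$.

Fix an integer $K\ge2$ and a constant $0<\varepsilon<1$, and let $T=\lceil\varepsilon^{-3}\rceil$. A clause is *short* if it has at most $K$ literals, and *long* otherwise. We identify literals with the polynomials $x_i$ and $1-x_i$, and reduce products by $x_i^2=x_i$. A *term* is a product of literals. Let $\chi_j$ be the polynomial that indicates whether $C_j$ is satisfied.

The unknown of our relaxation is a linear functional $L$ on the polynomials of degree at most $T+K$:

$$\max\sum_{C_j\text{ short}}w_jL(\chi_j) \tag{3}$$

subject to $L(1)=1$ and

$$L(Q)\ge0\quad\text{for all terms }Q\text{ of degree at most }T+K, \tag{4}$$

$$L(Qf^2)\ge0\quad\text{for all terms }Q\text{ of degree at most }T\text{ and all affine }f, \tag{5}$$

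$$L\Big(Q\cdot\big(P-\textstyle\sum_ix_i\big)\Big)\ge0\quad\text{for all terms }Q\text{ of degree at most }T. \tag{6}$$

In the exact version (6) is an equality. This is a semidefinite program of polynomial size, a weak form of Lasserre's relaxation [10]. Evaluation at any feasible assignment satisfies all its constraints.

Let $Q$ be a term of degree at most $T$ with $L(Q)>0$. Put $L_Q(f)=L(Qf)/L(Q)$ and

$$y_i=L_Q(x_i),\qquad \Gamma_{il}=L_Q(x_ix_l)-y_iy_l,\qquad \sigma_i=\sqrt{y_i(1-y_i)}.$$

Let $z_j=L_Q(\chi_j)$ for short clauses and $z_j=1$ for long clauses, and let $V(Q)=\sum_jw_jz_j$. For an optimal $L$ we have $V(1)\ge\mathrm{OPT}$.

By (6), $\sum_iy_i\le P$, with equality in the exact version. By (5), $\Gamma$ is positive semidefinite. By (4), $L_Q$ defines a probability distribution on the variables of each short clause $C_j$. This *local distribution* has means $y_i$ and covariances $\Gamma_{il}$, and it satisfies $C_j$ with probability $z_j$.

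The algorithm has two further parameters $\theta,a\in[0,1]$. We first describe its randomized form.

1. Solve (3)–(6) and choose $Q$ by Lemma 1 below.
2. Find unit vectors $v_i\in\mathbb R^n$ with $\Gamma_{il}=\sigma_i\sigma_l\langle v_i,v_l\rangle$. Draw a standard Gaussian vector $g$ and put
$$u_i=a\sigma_i\sin\big(\sqrt{\ln2}\,\langle v_i,g\rangle\big),\qquad X_i=(1-\theta)\beta+\theta y_i+u_i .$$
3. Independently make each $x_i$ true with probability $X_i$.
4. While more than $P$ variables are true, switch off the one whose change loses the least weight. In the exact version, correct a shortage of true variables in the same way.

Our parameters will always ensure that $X_i\in[0,1]$. As usual, we describe the algorithm in real arithmetic. The guarantees have constant slack, so polynomially many bits of precision suffice.

## 3 Analysis of the algorithm

### 3.1 Preliminaries

The first lemma is a form of the conditioning argument of [4, 11].

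**Lemma 1** *In polynomial time one can find a term $Q$ of degree at most $T$ such that*

$$V(Q)\ge\mathrm{OPT}-\varepsilon W\qquad\text{and}\qquad\sum_{i,l}|\Gamma_{il}|\le\varepsilon n^2 .$$

**Proof.** Start with $Q=1$ and consider the potential

$$\Phi(Q)=\frac{V(Q)}W-\frac\varepsilon n\sum_l\Gamma_{ll}\in[-\varepsilon/4,\,1].$$

Suppose that $\sum_l\Gamma_{il}^2>\varepsilon^2n$ for some $i$. Since $\Gamma_{il}^2\le\Gamma_{ii}/4$, both $y_i$ and $1-y_i$ exceed $4\varepsilon^2$. Replace $Q$ by $Qx_i$ with probability $y_i$, and by $Q(1-x_i)$ otherwise. On average $V$ is unchanged, while $\Gamma_{ll}$ decreases by $\Gamma_{il}^2/\Gamma_{ii}\ge4\Gamma_{il}^2$. Hence one of the two replacements increases $\Phi$ by more than $4\varepsilon^3$, and we take it.

The process stops after fewer than $T$ steps. At that point $\sum_{i,l}\Gamma_{il}^2\le\varepsilon^2n^2$, and the second claim follows by Cauchy–Schwarz. The first follows from $V(Q)/W\ge\Phi(Q)\ge\Phi(1)$. $\square$

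**Lemma 2** *The vectors $u$ and $-u$ have the same distribution, and $|u_i|\le a\sigma_i$. With $r_{il}=\langle v_i,v_l\rangle$,*

$$E(u_iu_l)=\tfrac12a^2\sigma_i\sigma_l\sinh(r_{il}\ln2). \tag{7}$$

*Put $\tau=\frac12a^2\ln2$ and $\tau'=\frac38a^2$. Then $E(u_iu_l)=\kappa_{il}\Gamma_{il}$ for some $\kappa_{il}\in[\tau,\tau']$, and*

$$E(u_iu_l)\le\tau\Gamma_{il}+(\tau'-\tau)\sigma_i\sigma_l. \tag{8}$$

**Proof.** The first two claims follow from the definition. For standard Gaussians $G,G'$ with correlation $r$,

$$E(\sin\omega G\,\sin\omega G')=\tfrac12\big(e^{-\omega^2(1-r)}-e^{-\omega^2(1+r)}\big)=e^{-\omega^2}\sinh(\omega^2r),$$

which gives (7). The quotient $\sinh(r\ln2)/r$ is even and increases from $\ln2$ to $3/4$ on $(0,1]$. This gives the range of $\kappa_{il}$. Finally, $\sinh(r\ln2)-r\ln2$ is increasing, so it is at most $3/4-\ln2$. This gives (8). $\square$

For a short clause, let $\pi_j$ be the probability that $C_j$ is satisfied after Step 3. For a long clause, let $\pi_j$ be the infimum over $g$ of this probability conditional on $g$.

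When we consider a single short clause, we number its literals $1,\dots,k$ and write $z=z_j$. For a negated variable we replace $(y_i,v_i,u_i)$ by $(1-y_i,-v_i,-u_i)$. Then $y_i$ and $\Gamma_{il}$ are the means and covariances of the *literals* under the local distribution, and Lemma 2 remains valid. Put

$$q_i=1-(1-\theta)c-\theta y_i,\qquad U=E\prod_{i=1}^k(q_i-u_i).$$

Given $g$, literal $i$ is false with probability at most $q_i-u_i$. For an unnegated literal this follows from $\beta\ge c$, and for a negated one from $1-\beta\ge c$. Therefore

$$\pi_j\ge1-U. \tag{9}$$

By symmetry, products of an odd number of the $u_i$ contribute nothing to $U$.

Let $S$ be the number of true literals under the local distribution. Put $s=E(S)=\sum_{i=1}^ky_i$ and $p=s/k$. Then $p\le z\le\min(1,s)$.

### 3.2 Evaluation of expectation

We begin with density one half.

**Theorem 1** *Let $c=1/2$, $\theta=0.6$, $a^2=0.6$ and $K=200$. Then $X_i\in[0.01,0.99]$ for all $i$ and $g$. Moreover, $\pi_j\ge0.8z_j$ for clauses of length one, and $\pi_j\ge0.801z_j$ for all other clauses.*

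**Proof.** For $y\in[0,1]$ we have $(y-\frac12)^2+y(1-y)=\frac14$. By Cauchy–Schwarz,

$$0.6\,|y-\tfrac12|+\sqrt{0.6\,y(1-y)}\le\tfrac12\sqrt{0.96}<0.49. \tag{10}$$

This proves the claim about $X_i$. A long clause thus fails with probability at most $0.99^{200}<0.14$ for every $g$.

Fix a short clause with $k$ literals. We have $q_i=0.8-0.6y_i$, $\tau=0.3\ln2>0.207$ and $\tau'=0.225$. By (9), it suffices to bound $U$.

**Case 1** Let $k=1$. Then $1-U=0.2+0.6z\ge0.8z$.

**Case 2** Let $k=2$. Put $t=1-z$ and $b_i=1-y_i$. Then $q_i=0.2+0.6b_i$, $\Gamma_{12}=t-b_1b_2$ and $b_1+b_2\le1+t$. By Lemma 2,

$$\begin{aligned}U&=0.04+0.12(b_1+b_2)+(0.36-\kappa_{12})b_1b_2+\kappa_{12}t\\&\le0.04+0.12(1+t)+0.153\,(1+t)^2/4+0.225t.\end{aligned}$$

The last expression is convex in $t$. It equals $0.19825$ at $t=0$ and $0.658$ at $t=1$. Hence $U\le0.199+0.801t=1-0.801z$.

**Case 3** Let $k=3$. If $h$ denotes the index different from $i$ and $l$, then

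$$U=q_1q_2q_3+\sum_{i<l}q_h\kappa_{il}\Gamma_{il}.$$

Suppose first that $s\ge1.7$. The mean of the $q_i$ is then at most $0.46$. Since $\Gamma_{il}\le1/4$,

$$U\le0.46^3+3\cdot0.46\cdot0.225/4<0.18<1-0.801z.$$

Now suppose that $s\le1.7$. Write $\Gamma_{il}=y_{il}-y_iy_l$, where $y_{il}$ is the local probability that both literals are true. Since $S\le3$,

$$\sum_{i<l}y_{il}=E\binom S2\le\tfrac32(s-z).$$

Let $e_2,e_3$ be the elementary symmetric polynomials of degrees two and three in $y_1,y_2,y_3$. Then

$$q_1q_2q_3=0.512-0.384s+0.288e_2-0.216e_3,\qquad\sum_{i<l}q_hy_iy_l=0.8e_2-1.8e_3 .$$

We use $\kappa_{il}\Gamma_{il}\le0.225y_{il}-0.207y_iy_l$ and $0\le q_h\le0.8$, and then $e_2\le s^2/3$ and $e_3\le s^3/27$. This gives

$$\begin{aligned}U&\le0.512-0.384s+0.1224e_2+0.1566e_3+0.27(s-z)\\&\le0.512-0.114s+0.0408s^2+0.0058s^3-0.27z .\end{aligned}$$

Consequently

$$U+0.801z\le0.512-0.114s+0.0408s^2+0.0058s^3+0.531\min(1,s).$$

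The right side is convex on $[0,1]$ and on $[1,1.7]$. Its values at $0$, $1$ and $1.7$ are $0.512$, $0.9756$ and less than $0.996$. So it is at most $1$.

**Case 4** Let $k\ge4$. If $p=0$ then $z=0$, and if $p=1$ then $U=0.2^k$. We may thus assume $0<p<1$. Put

$$q=0.8-0.6p,\qquad\bar u=\frac1k\sum_{i=1}^ku_i,\qquad D=\sqrt{0.6\,p(1-p)},\qquad\lambda=\frac{E(\bar u^2)}{D^2}.$$

By concavity $\frac1k\sum_i\sigma_i\le\sqrt{p(1-p)}$, so $|\bar u|\le D$. By (10), $0\le q-D$ and $q+D\le1$. The odd moments of $\bar u$ vanish, and $E(\bar u^d)\le\lambda D^d$ for even $d\ge2$.

All factors $q_i-u_i$ are nonnegative. The arithmetic-geometric mean inequality and the binomial theorem therefore give

$$U\le E(q-\bar u)^k\le q^k+\lambda\Big(\frac{(q+D)^k+(q-D)^k}2-q^k\Big)\le q^k+\frac\lambda2(1-q^k).$$

Equivalently,

$$1-U\ge(1-q^k)(1-\lambda/2). \tag{11}$$

We next bound $\lambda$. For $1\le S\le k$ we have $S(k+1-S)\ge k$. Hence $E(S^2)\le(k+1)s-kz$, and

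$$\frac1{k^2}\sum_{i,l=1}^k\Gamma_{il}=\frac{\operatorname{Var}S}{k^2}\le p(1-p)-\frac{z-p}k .$$

Summing (8) over $i$ and $l$ yields $E(\bar u^2)\le0.225\,p(1-p)-\tau(z-p)/k$. Since $\tau/1.2>0.173$ and $z\ge p$, inequality (11) gives

$$1-U\ge(1-q^k)\Big(0.8125+0.173\,\frac{z-p}{s(1-p)}\Big). \tag{12}$$

For fixed $s$ and $k$ the right side is affine in $z$. It is therefore enough to compare it with $0.801z$ at $z=p$ and at $z=\min(1,s)$.

*The endpoint $z=p$.* By concavity in $p$ we have $1-q^k\ge1-q^4\ge0.9984p$, and $0.9984\cdot0.8125>0.801$.

For the other endpoint we use the tangent to $\ln(0.8-0.6p)$ at $p=1/4$. Since $\ln0.65+3/13<-0.2$, it gives $\ln q\le-0.2-12p/13$. Thus

$$q^k\le e^{-0.8-12s/13}. \tag{13}$$

The right side is below $0.45$ at $s=0$ and below $0.179$ at $s=1$.

*The endpoint $z=s\le1$.* By (13) and convexity, $1-q^k\ge0.55+0.27s$. The fraction in (12) equals $(k-1)/(k-s)$, which is at least $s$ because $(1-s)(k-1-s)\ge0$. The function

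$$(0.55+0.27s)(0.8125+0.173s)-0.801s$$

decreases on $[0,1]$ and exceeds $0.007$ at $s=1$. So it is positive on $[0,1]$.

*The endpoint $z=1\le s$.* Put $t=1/s$. By (13) and $(1+12s)(1+12t)\ge169$,

$$q^k\le0.179\,e^{-12(s-1)/13}\le0.179\cdot\frac{13}{1+12s}\le0.179\cdot\frac{1+12t}{13}\le0.014+0.166t .$$

So the right side of (12) is at least $(0.986-0.166t)(0.8125+0.173t)$. This function is concave, and its values at $t=0$ and $t=1$ are $0.801125$ and $0.80811$. Hence it exceeds $0.801$ on $[0,1]$. $\square$

For other densities we start from the rounding of [7], which corresponds to $a=0$. We use one fact from that paper [7, proof of Lemma 3.1]: for each $0<c<1$ there is $\theta_0\in(0,1)$ such that

$$\big(1-(1-\theta_0)c-\theta_0/k\big)^k\le1-\rho(c)\quad\text{for all integers }k\ge1. \tag{14}$$

**Theorem 2** *Let $0<c<1$, with $c\le1/2$ if negations are allowed. There are $K,\theta,a$ and $\delta>0$, depending only on $c$, such that $X_i\in[0,1]$ always and $\pi_j\ge(\rho(c)+\delta)z_j$ for every clause.*

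**Proof.** Write $\rho=\rho(c)<1$ and $\eta=(1-\theta_0)\min(c,1-c)/4$. We consider only $\theta_0\le\theta\le(1+\theta_0)/2$ and $a\le\eta$. Then all $X_i$, and all factors $q_i-u_i$, lie in $[\eta,1-\eta]$. Choose $K\ge2$ with $(1-\eta)^K\le(1-\rho)/2$. Every long clause then has $\pi_j\ge\rho+(1-\rho)/2$.

First take $\theta=\theta_0$ and $2\le k\le K$. Regard the local distribution $\mu$ as an arbitrary point of the simplex of distributions on $\{0,1\}^k$. By Lemma 2,

$$U\le\prod_iq_i+a^2H(\mu)+2^Ka^4,\qquad H(\mu)=\frac12\sum_{i<l}\sigma_i\sigma_l\sinh(r_{il}\ln2)\prod_{h\ne i,l}q_h .$$

Here $r_{il}=\Gamma_{il}/(\sigma_i\sigma_l)$, and a summand is zero if $\sigma_i\sigma_l=0$. Each summand is at most $\sigma_i\sigma_l$ in absolute value, so $H$ is continuous and $|H|\le K^2$.

Let $\Delta(\mu)=1-\rho z-\prod_iq_i$ and $b=(1-\theta_0)c>0$. We use in turn the arithmetic-geometric mean inequality, $s\ge z$, convexity and (14):

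$$\prod_iq_i\le\Big(1-b-\frac{\theta_0s}k\Big)^k\le\Big(1-b-\frac{\theta_0z}k\Big)^k\le(1-z)(1-b)^k+z(1-\rho)\le1-\rho z .$$

Hence $\Delta\ge0$. If $\Delta(\mu)=0$, then all $y_i$ are equal and $s=z=1$. In that case exactly one literal is true almost surely, so $\Gamma_{il}=-1/k^2$ for $i\ne l$, and $H(\mu)<0$.

The continuous function $\max(\Delta,-H)$ is thus positive on each of finitely many compact simplices. It is therefore at least some $\gamma>0$ that depends only on $c$. For every $\mu$,

$$1-U-\rho z\ge\min(\gamma-K^2a^2,\ \gamma a^2)-2^Ka^4 .$$

Fix $a>0$ so small that the right side is positive, and call that value $2\delta_1$.

Now take $\theta=\theta_0+t$ with $t=\min(\delta_1/K,(1-\theta_0)/2)$. Each factor $q_i-u_i$ moves by at most $t$, so $U$ moves by at most $\delta_1$. Clauses of lengths $2,\dots,K$ therefore have $\pi_j\ge\rho z+\delta_1\ge(\rho+\delta_1)z$. For a clause of length one, (14) gives

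$$\pi_j\ge(1-\theta)c+\theta z\ge\big((1-\theta)c+\theta\big)z\ge\big(\rho+t(1-c)\big)z .$$

The theorem follows with $\delta=\min\big((1-\rho)/2,\ \delta_1,\ t(1-c)\big)$. $\square$

## 4 Derandomization

We now remove the randomness and account for the loss in Step 4.

**Lemma 3** *Fix parameters for which $X_i\in[0,1]$ always. For sufficiently large $n$, a feasible assignment of weight at least $\sum_jw_j\pi_j-4\sqrt\varepsilon\,W/c$ can be found in deterministic polynomial time.*

**Proof.** Put $\nu=(1-\theta)\beta n+\theta\sum_iy_i$. Then $\nu\le P$, with equality in the exact version.

Suppose that Step 4 starts with $N$ true variables. It makes at most $|N-\nu|$ changes, each chosen among at least $cn$ candidates. A satisfied clause can be falsified by at most one of the candidates, so each change loses at most $W/(cn)$. The total loss is at most

$$\frac{W|N-\nu|}{cn}\le\frac{\sqrt\varepsilon\,W}c+\frac{W(N-\nu)^2}{c\sqrt\varepsilon\,n^2}. \tag{15}$$

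For $X\in[0,1]^n$, let $F_1(X)$ and $F_2(X)$ be the expected weights of the short and of the long clauses satisfied by independent rounding of $X$. The expectation of the last term of (15) is

$$R(X)=\frac W{c\sqrt\varepsilon\,n^2}\Big(\big(\textstyle\sum_iX_i-\nu\big)^2+\sum_iX_i(1-X_i)\Big).$$

In Step 2 we have $\sum_iX_i-\nu=\sum_iu_i$. By Lemmas 1 and 2, $E(\sum_iu_i)^2\le\varepsilon n^2$. Hence $E(R(X))\le2\sqrt\varepsilon\,W/c$ for $n\ge1/\varepsilon$.

We first fix $g$. The function $\Psi(g)=F_1(X)-R(X)$ is a polynomial of degree at most $K$ in the sines of Step 2. It is therefore a linear combination of polynomially many functions $\exp(\mathrm i\langle\xi,g\rangle)$ with $\|\xi\|\le K$. The absolute values of the coefficients sum to $O(W)$, where the constant depends on $c$, $K$ and $\varepsilon$. So the expectation of $\Psi$ given some coordinates of $g$ can be computed in closed form. As a function of the next coordinate, this expectation is bounded by $O(W)$ and has Lipschitz constant $O(W)$.

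Choose each coordinate in turn as the best point of the grid of step $n^{-2}$ in $[-n,n]$. A standard Gaussian leaves this interval with probability at most $n^{-2}$, so each choice loses $O(W/n^2)$. For large $n$ we obtain a vector $g$ with $\Psi(g)\ge E(\Psi)-\sqrt\varepsilon\,W/c$.

For long clauses, $\pi_j$ is a lower bound valid for every $g$. Our vector therefore satisfies

$$F_1(X)+F_2(X)-R(X)\ge\sum_jw_j\pi_j-3\sqrt\varepsilon\,W/c .$$

The left side is affine in each $X_i$ and can be evaluated in polynomial time. We move the coordinates to $0$ or $1$ one at a time without decreasing it. Then we run Step 4 and apply (15). $\square$

**Theorem 3** *There are deterministic polynomial-time algorithms with the following performance guarantees, for clauses of arbitrary lengths and nonnegative weights.*

*(a) The guarantee is $4/5$ for CC-MAX SAT with $P\ge n/2$, and for the exact version with $P=n/2$.*

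*(b) For each fixed $0<c\le1/2$, the guarantee is $\rho(c)+\delta(c)$ with $\delta(c)>0$ for CC-MAX SAT with $P\ge cn$, and for the exact version with $cn\le P\le(1-c)n$.*

*(c) For each fixed $0<c<1$, the guarantee is $\rho(c)+\delta(c)$ with $\delta(c)>0$ for Maximum Coverage with $P\ge cn$.*

**Proof.** Suppose that $\sum_jw_j\pi_j\ge\alpha V(Q)$ with $\alpha\le1$. By Lemmas 1 and 3 and by (2), we obtain weight at least

$$\alpha\,\mathrm{OPT}-5\sqrt\varepsilon\,W/c\ge\big(\alpha-20\sqrt\varepsilon/c^2\big)\mathrm{OPT}.$$

The constants in Theorem 2 do not depend on $\varepsilon$. Parts (b) and (c) follow by taking $\varepsilon$ small.

For (a), round the same relaxed solution twice and keep the better assignment. The first run uses the parameters of Theorem 1. The second uses $\theta=1$ and $a=0$, and its probabilities $\pi'_j$ equal $z_j$ on clauses of length one. For every clause we then have

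$$0.999\,\pi_j+0.001\,\pi'_j\ge0.8001\,z_j .$$

So one of the two runs has $\alpha=0.8001$. A sufficiently small constant $\varepsilon$ gives the guarantee $4/5$. $\square$

## 5 Discussion

The linear relaxation gives the best possible guarantee for CC-MAX SAT when the density is unrestricted [12, 5]. Theorem 3 shows that at every fixed positive density, semidefinite rounding does better than the linear programming ratio $\rho(\min(c,1/2))$. At density at least one half, the guarantee rises to $4/5$.

We do not claim that these guarantees are optimal. The upper bound for $P\ge n/2$ is $7/8$ [9]. When $P>0.96n$, the unconstrained algorithm of [13], followed by switching off random true variables, gives more than $4/5$. It would be interesting to reach its ratio $5/6$ already at $P=n/2$.

The constant $\delta(c)$ comes from compactness and we have not estimated it. The degree of the polynomial bounding the running time is also very large. Determining the best possible guarantee as a function of the density remains open.
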